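# The Price of Perturbation: A Staircase of Privacy Budgets for Exact Recovery in $h$-uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized response permits exact community recovery in the $h$-uniform stochastic block model ($h$-HSBM) at a privacy budget of about $(h-1)\log n$. This paper asks how much of that budget is necessary. We consider all mechanisms in which each node sends one randomized report about its own hyperedges, with budget $\epsilon=c\log n$ per node and $\delta=o(1)$. The answer is a staircase with steps at $c=\frac12,\frac23,\dots,\frac{h-1}{h}$. Below $\frac12$, exact recovery is impossible for all model parameters. Above $\frac{h-1}{h}$, the non-private threshold is attained. For $1-\frac1j<c<1-\frac1{j+1}$, the limit is governed by the information in a $j$-node piece of a hyperedge. The resulting threshold is sharp whenever $j$ divides $h$, and is within a factor of two otherwise. If the budget is charged to all reports together, exact recovery first becomes possible at $\log n$, and the non-private threshold is first attained at $(h-1)\log n$. The positive results use pure privacy and polynomial time. The converse holds for arbitrary randomizers.

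**Index Terms:** community detection, local differential privacy, exact recovery, hypergraph, randomized response.

## 1 Introduction

Many sensitive datasets record interactions among groups, such as the parties to a transaction or the participants in a meeting. These datasets are hypergraphs, and community detection seeks their latent group structure. Differential privacy (DP) requires that the analysis reveal little about any single interaction.

Zahedi Moghaddam and Nosratinia [1] introduced hyperedge DP for the $h$-HSBM and gave sufficient conditions for exact recovery under several mechanisms. Their stability-based and sampling-based mechanisms work at constant $\epsilon$, but need a curator who sees the whole hypergraph. Their randomized response (RR) mechanism needs no curator. Its budget, however, is $(h-1+o(1))\log n$, which grows with the order of the hyperedges.

Is the factor $h-1$ a cost of perturbing a hypergraph, or only a cost of this particular perturbation? A budget of $(h-1)\log n$ is enough to identify an entire hyperedge from one of its members. Yet for $h\ge3$, a part of a hyperedge already carries information about the communities. This study determines which parts a smaller budget can reveal, and bounds what any other encoding can achieve.

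### 1.1 Contribution

Let $a>b>0$ be the in-cluster and cross-cluster density parameters. Put $D_1=0$, and for $2\le s\le h$ put
$$
a_s=a+(2^{h-s}-1)b,\qquad b_s=2^{h-s}b,\qquad D_s=\frac{(\sqrt{a_s}-\sqrt{b_s})^2}{2^{h-1}}. \tag{1}
$$
Since $a_s-b_s=a-b$ and $b_s$ decreases with $s$, we have $D_1<D_2<\dots<D_h$. The quantity $D_s$ is the error exponent for one node when each of its hyperedges is seen only through an $s$-node piece containing that node. The non-private threshold is $D_h=1$.

We first give a mechanism that cuts hyperedges into pieces and lets the members of each piece confirm it jointly. We then prove a converse for every one-round mechanism, which is the main contribution. Table 1 summarizes the results. The *local* budget applies to each node's report, and the *total* budget applies to all reports together.

**Table 1.** Exact recovery with $\epsilon=c\log n$, for $2\le j\le h-1$. All rows but the first concern the best one-round mechanism.

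| Scenario | Budget | Possible if | Impossible if |
|---|---|---|---|
| RR [1] | $e^{-\epsilon}=\lambda\log n/\binom{n-1}{h-1}$ | $(\sqrt{a+\lambda}-\sqrt{b+\lambda})^2>2^{h-1}$ | – |
| Local | $c<\frac12$ | never | always |
| Local, $j$ divides $h$ | $1-\frac1j<c<1-\frac1{j+1}$ | $D_j>1$ | $D_j<1$ |
| Local, other $j$ | $1-\frac1j<c<1-\frac1{j+1}$ | $\frac jh\lfloor\frac hj\rfloor D_j>1$ | $D_j<1$ |
| Local | $c>1-\frac1h$ | $D_h>1$ | $D_h<1$ |
| Total | $c<1$ | never | always |
| Total | $j-1<c<j$ | $\frac jhD_j>1$ | $D_j<1$ |
| Total | $c>h-1$ | $D_h>1$ | $D_h<1$ |

### 1.2 Related Works

#### 1.2.1 Exact recovery thresholds in graphs

The two-community threshold was found in [2], [3]. Abbe and Sandon [4] expressed the general threshold as a Chernoff–Hellinger divergence. Our decoder follows the plan of [2], [4]: a small part of the data gives a rough labeling, and the rest corrects it.

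#### 1.2.2 Exact recovery thresholds in hypergraphs

The threshold $D_h=1$ is due to Kim, Bandeira and Goemans [5]. General and non-uniform models are treated in [6], [7]. Gaudio and Joshi [8] study recovery from pairwise co-occurrence counts, a fixed projection with no privacy constraint.

#### 1.2.3 Community detection under differential privacy

With a trusted curator, exact recovery is possible at constant $\epsilon$ [1], [9], [10], [11]. Edge flipping is analyzed in [9], [12]. The logarithmic budget requirements in [1], [9] concern the flipping mechanism only.

Our two budgets extend edge local DP [13] and relationship DP [14] to hypergraphs. The idea of comparing the noisy reports of an edge's two endpoints appears in [15], [16]. Lower bounds in local graph models must deal with the overlap between different nodes' inputs. They are known for counting problems [17], [18], [19]. Mandal and Nandy [20] prove lower bounds for the hypergraph $\beta$-model from privatized degrees. We know of no earlier sharp threshold for exact recovery over all one-round local mechanisms at logarithmic degree, even for $h=2$.

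The converse borrows the density-restoring partition of Göös, Pitassi and Watson [21]. It also uses a second-moment calculation for spread measures in the spirit of [22].

## 2 Problem Settings

### 2.1 $h$-HSBM and Exact Recovery

Fix $h\ge2$ and $a>b>0$. The nodes $\mathcal V=[n]$ have independent uniform labels $\sigma_v\in\{\pm1\}$. Given $\sigma$, each $h$-subset $w$ belongs to the hypergraph $H$ independently with probability $p_\sigma(w)$. This probability is $p$ if all labels in $w$ agree and $q$ otherwise, where
$$
p=\frac{a\log n}{\binom{n-1}{h-1}},\qquad q=\frac{b\log n}{\binom{n-1}{h-1}}.
$$
We write $H_v$ for the hyperedges containing $v$, and $N(v)$ for the other nodes in those hyperedges. For a set $T$, we write $H_T$ for the hyperedges meeting $T$. We call $\sigma$ *balanced* if $|\sum_v\sigma_v|\le n^{2/3}$. By Hoeffding's inequality, this fails with probability at most $2\exp(-n^{1/3}/2)$.

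**Definition 1.** Exact recovery is *possible* for a class of mechanisms if some sequence of mechanisms in the class and some estimators satisfy $\Pr(\hat\sigma=\pm\sigma)\to1$. It is *impossible* if all such sequences satisfy $\Pr(\hat\sigma=\pm\sigma)\to0$.

Mechanisms and estimators may depend on $a$ and $b$.

### 2.2 Perturbation Mechanisms and Their Budgets

A randomized map on sets of hyperedges is $(\epsilon,\delta)$-*hyperedge DP* if its output laws $P,Q$ on any two inputs differing in one hyperedge satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

**Definition 2.** In a *perturbation mechanism*, a public seed is drawn independently of $(\sigma,H)$. Each node $u$ then sends one report $Y_u$ from a countable alphabet, computed from $H_u$, the seed and independent private coins. The estimator sees the seed and $Y=(Y_u)_{u\in\mathcal V}$.

**Definition 3.** The mechanism has *local budget* $(\epsilon,\delta)$ if, for every seed, each map $H_u\mapsto Y_u$ is $(\epsilon,\delta)$-hyperedge DP. It has *total budget* $(\epsilon,\delta)$ if, for every seed, the map $H\mapsto Y$ is $(\epsilon,\delta)$-hyperedge DP.

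The RR mechanism of [1] is the case in which each potential hyperedge is flipped and reported by its smallest node. Both of its budgets equal $(\epsilon,0)$.

## 3 Community Detection from Perturbed $h$-uniform Hypergraphs

This section presents the mechanism, then the converse, and then the thresholds that follow from the two.

### 3.1 Split Randomized Response Mechanism

Fix a *split* $h=s_1+\dots+s_r$ into positive integers with $s_{\max}=\max_i s_i\ge2$. Fix small constants $\alpha,\xi\in(0,\frac12)$, and set $\epsilon_s=(1-\frac1s+\alpha)\log n$.

> **Mechanism 1:** $\mathcal M_{\rm Split}(H)$
>
> 1. The seed treats each $h$-set $w$ independently. With probability $\xi$, it gives $w$ one *pilot piece*, a uniformly random pair in $w$. Otherwise it partitions $w$ uniformly into *main pieces* of sizes $s_1,\dots,s_r$. Singletons are discarded.
> 2. Node $u$ forms one bit for each possible pilot piece $S\ni u$ and one for each possible main piece $S\ni u$. The bit records whether some hyperedge in $H_u$ has that piece.
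> 3. Node $u$ flips each bit independently with probability $1/(1+e^{\epsilon_{|S|}})$ and reports the result.
> 4. The estimator keeps a piece if all of its members report it.

**Lemma 1.** $\mathcal M_{\rm Split}$ has local budget $\big((1-\frac1{s_{\max}}+\alpha)\log n,\,0\big)$ and total budget $\big((h-r+h\alpha)\log n,\,0\big)$.

*Proof.* Changing one hyperedge changes at most one bit at each of its members. A piece of size $s$ therefore costs $\epsilon_s$ per member and $(s-1+s\alpha)\log n$ in total. Now use $\sum_i(s_i-1)=h-r$. A pilot pair costs no more than the largest main piece. ∎

**Theorem 1.** Suppose that
$$
\Phi:=\sum_{i=1}^r\frac{s_i}{h}D_{s_i}>1. \tag{2}
$$
If $(1-\xi)\Phi>1$, then a polynomial-time estimator achieves exact recovery from $\mathcal M_{\rm Split}$. Hence exact recovery is possible with $\delta=0$ at every local budget $c\log n$ with $c>1-1/s_{\max}$, and at every total budget $c\log n$ with $c>h-r$.

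*Proof.* See Appendix A. ∎

**Remark 1.** Each report can consist almost entirely of false pieces. However, a false $s$-set survives Step 4 only if all $s$ members flip it. At budget $c\log n$ per member, this has probability about $n^{-cs}$. A node lies in about $n^{s-1}$ such sets, which explains the step at $c=1-1/s$.

### 3.2 Limits of Arbitrary Perturbation Mechanisms

A node could instead send hashes, parities, or any other function of all its hyperedges. The next theorem covers all these choices.

**Theorem 2.** Let $1\le j\le h$ and $D_j<1$. Let $\epsilon=c\log n$ with $c\ge0$ fixed, and let $\delta=o(1)$. If $j<h$, exact recovery is impossible for perturbation mechanisms with

- **(a)** local budget $(\epsilon,\delta)$ and $c<\frac j{j+1}$, or
- **(b)** total budget $(\epsilon,\delta)$ and $c<j$.

If $j=h$, it is impossible at every budget.

*Proof.* See Appendix B. ∎

The case $j=h$ is the non-private converse of [5]. For $j<h$, the proof lets an oracle disclose those neighbors of a node that the reports have nearly identified. Privacy limits these to $j-1$ neighbors in almost every hyperedge. The other neighbors remain so uncertain that their labels average out of the likelihood.

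**Remark 2.** The assumption $\delta=o(1)$ cannot be dropped. Releasing each hyperedge with constant probability $\delta$ is $(0,\delta)$-hyperedge DP, and it permits exact recovery when $\delta D_h>1$.

### 3.3 The Staircase

**Theorem 3.** Let $\epsilon=c\log n$ and $0\le\delta=o(1)$. The following hold for perturbation mechanisms.

1. *First step.* For a local budget with $c<\frac12$, or a total budget with $c<1$, exact recovery is impossible for all $a,b$. Above these respective values it is possible whenever $D_2>h/2$.
2. *Sharp threshold.* Let $j\ge2$ divide $h$. For a local budget with $1-\frac1j<c<1-\frac1{j+1}$, exact recovery is possible if
$$
\Big(\sqrt{a+(2^{h-j}-1)b}-\sqrt{2^{h-j}b}\Big)^2>2^{h-1}, \tag{3}
$$
and impossible if the reverse strict inequality holds.
3. *Last step.* For a local budget with $c>1-\frac1h$, or a total budget with $c>h-1$, the threshold is $D_h=1$. Below these respective values, exact recovery is impossible in the nonempty region $D_{h-1}<1<D_h$.
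4. *Every local step occurs.* For each $2\le j\le h$, there is a nonempty open set of $(a,b)$ on which exact recovery is possible at local budgets with $c>1-\frac1j$ and impossible at local budgets with $c<1-\frac1j$.

*Proof.* See Appendix C. ∎

**Remark 3.** Near the non-private threshold, the total budget $(h-1)\log n$ of [1] is optimal to first order. For well-separated communities, it exceeds the optimum by exactly the factor $h-1$.

**Remark 4.** Condition (3) is the RR condition of [1] with $\lambda=(2^{h-j}-1)b$. Here $\lambda$ does not come from flipped bits. It counts cross-cluster hyperedges whose visible piece happens to be in-cluster.

**Remark 5.** The bounds do not meet on local steps where $j$ does not divide $h$, or on the intermediate total steps. In the local case they differ by a factor of less than two in $D_j$, because $j\lfloor h/j\rfloor>h/2$. We make no claim when $c$ lies exactly on a step.

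## 4 Numerical Illustration

Take $h=4$ and $b=1$. For $s\ge2$, solving $D_s=x$ gives $a=8x+1+2\sqrt{8x\,2^{4-s}}$. Table 2 lists the resulting critical values of $a$. These are evaluations of the asymptotic formulas, not simulations. For comparison, the RR mechanism of [1] uses $c=3$ under both budgets.

**Table 2.** Critical value of $a$ for $h=4$, $b=1$.

| Local budget | Critical $a$ | Total budget | Critical $a$ |
|---|---|---|---|
| $c<1/2$ | $\infty$ | $c<1$ | $\infty$ |
| $1/2<c<2/3$ | $20.31$ | $1<c<2$ | between $20.31$ and $33$ |
| $2/3<c<3/4$ | between $17$ and $20.31$ | $2<c<3$ | between $17$ and $20.31$ |
| $c>3/4$ | $14.66$ | $c>3$ | $14.66$ |

## 5 Conclusion

One-round private exact recovery in the $h$-HSBM becomes possible at a budget of $\frac12\log n$ per node, or $\log n$ in total, whatever the order $h$. The order determines how much more is needed to reach the non-private threshold. In between, the local limits change in steps, and split randomized response is optimal on every step whose piece size divides $h$. Budgets of order $\log n$ offer weak protection, and Theorem 2 shows that no one-round randomizer avoids them. The exact thresholds on the steps listed in Remark 5 remain open.

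## Appendix A: Proof of Theorem 1

Fix a balanced $\sigma$. With high probability (w.h.p.), all degrees in $H$ are $O(\log n)$.

**Errors in the kept pieces.** Given $H$ and the seed, different pieces are kept or dropped independently. A true piece is lost with probability at most $hn^{-1/2}$. A false piece of size $s$ is kept with probability at most $n^{-(s-1)-s\alpha}$. The expected number of errors at a node is thus at most $n^{-\alpha}$ for large $n$. The probability of $K=\lceil2/\alpha\rceil$ or more errors at that node is at most $n^{-\alpha K}\le n^{-2}$.

Different hyperedges may also produce the same piece. Two such repetitions at $v$ require either three hyperedges through one pair $\{v,u\}$, or four distinct hyperedges forming two couples that each share such a pair. The expected number of these configurations is
$$
O\big(n(n^{h-2}p)^3+n^2(n^{h-2}p)^4\big)=O(n^{-2}\log^4n).
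$$
Hence w.h.p., at every node, the kept pieces differ in $O(1)$ elements from the true pieces counted with multiplicity.

**Rough labeling.** Let $A$ be the adjacency matrix of the true pilot pairs. For $h=2$, its edges are independent. For $h\ge3$, replace each potential pilot hyperedge by a Poisson number of copies with the same mean, each choosing its own pair. This changes the law by $O(n^hp^2)=o(1)$ in total variation and makes the edges independent.

With $\chi=\xi2^{3-h}/h$, the edge probabilities are $(\chi a_2+o(1))\frac{\log n}n$ within communities and $(\chi b_2+o(1))\frac{\log n}n$ across them.

We use the following result [23, Theorem 5.2]. If a random graph has independent edges with probabilities at most $\bar d/n$, where $\bar d\ge c_0\log n$ for a constant $c_0>0$, then $\|A-\mathbb EA\|=O(\sqrt{\bar d})$ w.h.p.

The matrix $\hat A$ of kept pilot pairs differs from $A$ in $O(1)$ entries per row. Therefore, w.h.p.,
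$$
\Big\|\hat A-\frac{\chi(a_2+b_2)\log n}{2n}\mathbf 1\mathbf 1^{\!\top}-\frac{\chi(a-b)\log n}{2n}\sigma\sigma^{\!\top}\Big\|=o(\log n).
$$
Subtract the known multiple of $\mathbf 1\mathbf 1^{\!\top}$ from $\hat A$, and let $\tilde\sigma$ be the signs of a leading eigenvector. By the Davis–Kahan theorem, $\tilde\sigma$ agrees with $\sigma$ or with $-\sigma$ on all but $o(n)$ nodes. By symmetry, assume the former.

**Correction.** Put $\omega_s=\frac12\log(a_s/b_s)$. Output $\hat\sigma_v=\operatorname{sign}(g_v)$, where
$$
g_v=\sum_{\text{kept main }S\ni v}\omega_{|S|}\Big(\mathbf 1\{\tilde\sigma\equiv+1\text{ on }S\setminus v\}-\mathbf 1\{\tilde\sigma\equiv-1\text{ on }S\setminus v\}\Big).
$$
Let $g_v^0$ be the same sum over the true main pieces, with multiplicity. W.h.p., $|g_v-g^0_v|\le K'$ for all $v$ and a constant $K'$.

Condition on the pilot hyperedges present in $H$, their pairs, and the flips of the pilot bits. This fixes $\tilde\sigma$. Every other $h$-set is a main hyperedge of $H$ independently, with probability $(1-\xi+o(1))p_\sigma(w)$.

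Consider the main hyperedges that place $v$ in their $i$th piece, where $s_i\ge2$. The expected number in which $\tilde\sigma\equiv\sigma_v$ on the rest of that piece is
$$
\Big((1-\xi)\frac{s_i}h\,2^{1-h}a_{s_i}+o(1)\Big)\log n.
$$
For $\tilde\sigma\equiv-\sigma_v$, replace $a_{s_i}$ by $b_{s_i}$. Since
$$
a_s(e^{-\omega_s}-1)+b_s(e^{\omega_s}-1)=-(\sqrt{a_s}-\sqrt{b_s})^2,
$$
independence and $1+x\le e^x$ give $\mathbb E\,e^{-\sigma_vg_v^0}\le n^{-(1-\xi)\Phi+o(1)}$. Thus $\Pr(\sigma_vg_v^0\le K')=o(1/n)$, and a union bound proves exact recovery. The budget claims follow from Lemma 1 with $\alpha$ small. ∎

## Appendix B: Proof of Theorem 2

The proof uses Lemmas 2–5 of Appendix D. For each $n$, we may fix the seed and the estimator's coins without decreasing the success probability.

Let $\gamma$ be the constant of Lemma 5, or $\gamma=\frac12$ if $j=h$. Define
$$
\Delta=\frac{a+(2^{h-1}-1)b}{2^{h-1}},\qquad \beta_s=1-\frac{D_s}{\Delta},\qquad d=\lfloor\beta_j\Delta\log n\rfloor,\qquad m=(h-1)d.
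$$
The mean degree is about $\Delta\log n$, and $1=\beta_1>\dots>\beta_h>0$. Fix $\eta\in(0,\gamma)$ small enough that
$$
\nu:=1-D_j-\eta-\sqrt\eta\,\Delta\log(1/\beta_h)>0. \tag{4}
$$
All $o(1)$ terms below are for fixed $\eta$. They are uniform over the mechanism and over the conditioning.

### B.1 Regular nodes

Fix a set $U$ of $\lfloor n^{1-\eta}\rfloor$ nodes, and put $N(U)=\bigcup_{v\in U}N(v)$. Let $T_0$ contain each node independently with probability $\theta=n^{-\eta}$, independently of everything else. Set
$$
T=U\cup N(U)\cup T_0.
$$
The nodes of $T_0$ serve as decoys for the true neighbors of $U$.

For $v\in U$, let $F_v=H_T\setminus H_v$. Let $C_v$ be the set of $x\in T\setminus U$ whose connected component in $F_v$ has at most $\log^2n$ nodes and contains no other node of $T$. Call $v$ *regular* if:

- $|T|\le n^{1-\eta}\log^4n$, $|F_v|\le n^{1-\eta}\log^4n$, and $|C_v|\ge n^{1-\eta}/2$;
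- $H_v$ consists of $d$ hyperedges, any two of which share only $v$, and $N(v)\subseteq C_v$.

Let $E_v$ be the event that exactly $d$ hyperedges contain $v$ and no other node of $U$. Regularity implies $E_v$. Given a balanced $\sigma$, the events $E_v$ are independent. Each concerns a sum of two binomial variables with total mean $\Delta\log n+o(1)$. By the Poisson approximation of binomial probabilities, each has probability $(1+o(1))e_n$, where Stirling's formula gives
$$
e_n=\Pr\big(\mathrm{Poisson}(\Delta\log n)=d\big)=n^{-D_j+o(1)}\beta_j^{-d}. \tag{5}
$$
Put $M=|U|e_n$, which tends to infinity. W.h.p., $(1+o(1))M$ of the events $E_v$ occur. We claim that
$$
\Pr(v\text{ is regular}\mid E_v)=1-o(1). \tag{6}
$$

Condition on $E_v$ and a balanced $\sigma$. A hyperedge contains $v$ and another node of $U$ with probability $O(n^{-\eta}\log n)$. Two of the $d$ hyperedges share a second node with probability $O(d^2/n)$. Exclude these events, and fix $H_v$ and a typical $T_0$, for which $|T_0|$ and $|T_0\setminus U|$ are both $(1+o(1))n^{1-\eta}$. The hyperedges avoiding $v$ are still independent. W.h.p. all degrees are $O(\log n)$, which gives the bounds on $|T|$ and $|F_v|$.

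Take $x\in(T_0\cup N(v))\setminus U$. Every hyperedge of $F_v$ meets $T$. So, under the degree bound, $x\in C_v$ unless another node of $T$ is within distance two of $x$ in $F_v$. In that case, $x$ is within distance three of $(U\cup T_0\cup N(v))\setminus\{x\}$ in $H\setminus H_v$.

Counting paths shows that two fixed nodes are within distance three with probability $O(\log^3n/n)$. The event for $x$ therefore has probability $O(n^{-\eta}\log^3n)$. A union bound over $N(v)$ and Markov's inequality over $T_0\setminus U$ prove (6).

### B.2 The conditional law at a regular node

Condition on $T$, $F_v$ and the regularity of $v$. List the hyperedges of $H_v$, with $v$ removed, as the rows $X_1,\dots,X_d$ of an array $X$. Order the rows, and the entries within each row, uniformly at random. Then $X$ ranges over all $d\times(h-1)$ arrays of distinct nodes of $C_v$.

Define
$$
\kappa_\sigma(w)=\frac{p_\sigma(w)}{1-p_\sigma(w)},\qquad \Xi_T(\sigma)=\prod_{w\cap T\ne\emptyset}(1-p_\sigma(w)),\qquad \pi_{T,F}(\sigma)\propto\Xi_T(\sigma)\prod_{w\in F}\kappa_\sigma(w), \tag{7}
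$$
where the product in $\Xi_T$ runs over all $h$-sets meeting $T$.

For $t\in\{\pm1\}$ and $\tau\in\{\pm1\}^{h-1}$, let $f(t,\tau)$ be the value of $\kappa$ on an $h$-set with labels $(t,\tau)$, divided by its average over $\tau$. Thus $f$ equals $a/\Delta+o(1)$ if $\tau\equiv t$, and $b/\Delta+o(1)$ otherwise. Put
$$
\Lambda(t,X)=\prod_{i=1}^df(t,\sigma_{X_i}).
$$

Given $H$, the set $T$ has probability $\theta^{|T|-|U\cup N(U)|}(1-\theta)^{n-|T|}$. This is the same for every $X$, because $C_v$ contains no node of $U$ and no $F_v$-neighbor of $U$. The reports $Y_T=(Y_u)_{u\in T}$ depend on $H$ only through $F_v$ and $X$. Write $R(Y_T\mid X)$ for their law. The conditional joint law is then
$$
\Pr(\sigma,X,Y_T)\ \propto\ \pi_{T,F_v}(\sigma)\,\Lambda(\sigma_v,X)\,R(Y_T\mid X). \tag{8}
$$

Let $\mathbb Q$ be the law under which $X$ is uniform and $Y_T\sim R(\cdot\mid X)$. The node $v$ and the nodes of $C_v$ lie in distinct small components of $F_v$. By Lemma 3, the $\pi_{T,F_v}$-mean of $\Lambda(\sigma_v,X)$ is $1+o(1)$ for every $X$. Hence the true conditional law of $(X,Y_T)$ is within a factor $1+o(1)$ of $\mathbb Q$.

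### B.3 Privacy limits the number of pinned neighbors

Apply Lemma 4 to $(X,Y_T)$ under $\mathbb Q$. It gives a variable $Z$, a set $J_i$ of *pinned* positions in each row, and the pinned parts $Z_i=(J_i,X_{i,J_i})$. None of these is defined using $\sigma$.

Call row $i$ *exceptional* if $|J_i|\ge j$. Call $v$ *good* if it is regular and has at most $\sqrt\eta\,d$ exceptional rows. For $j=h$, no row is exceptional.

Suppose $j<h$. Let $\mathcal L_i$ be the list of values of $Z_i$ whose $\mathbb Q$-probability given $(Y_T,X_{-i})$ is at least $n^{-\gamma}$. It has at most $n^\gamma$ entries. Markov's inequality and Lemma 4(c) give
$$
\sum_i\mathbb Q(Z_i\notin\mathcal L_i)\le\sum_i\frac{\mathsf H(Z_i\mid Y_T,X_{-i})}{\gamma\log n}\le\frac{\eta m}\gamma+O(1),
$$
where $\mathsf H$ denotes entropy.

Now suppose that row $i$ is exceptional and $Z_i\in\mathcal L_i$. Then, for one of at most $2^h$ sets $S$ of $j$ positions, $X_{i,S}$ lies in a list of at most $n^\gamma$ tuples determined by $(Y_T,X_{-i})$. Given $X_{-i}$, the row $X_i$ is a uniform tuple of distinct nodes from the unused part of $C_v$, which has at least $n^{1-\gamma}$ nodes. By Lemma 5, this event has probability $o(1)$.

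The expected number of exceptional rows is therefore at most $(h\eta/\gamma+o(1))d$. Together with (6), this gives
$$
\Pr(v\text{ is not good}\mid E_v)\le h\sqrt\eta/\gamma+o(1).
$$
Let $G$ be the number of good nodes. Another use of Markov's inequality yields
$$
\Pr(G<M/2)\le 3h\sqrt\eta/\gamma+o(1),\qquad \mathbb EG\le(1+o(1))M. \tag{9}
$$

### B.4 Unpinned neighbors do not affect the likelihood

The oracle for $v$ reveals $\sigma_{-v}$, $Y$, $T$, $H\setminus H_v$, whether $v$ is regular, and, if it is, $Z$. Let $\rho_v$ be the posterior odds of the wrong label of $v$ against the true label, given this information.

For regular $v$, let $\mu$ be the law of $X$ given $(Y_T,Z)$ under $\mathbb Q$, and set $L(t)=\mathbb E_{X\sim\mu}\Lambda(t,X)$. Reports from outside $T$ do not depend on $X$. Writing $\sigma^v$ for $\sigma$ with the label of $v$ reversed, we obtain
$$
\rho_v=\frac{\Xi_{\{v\}}(\sigma^v)}{\Xi_{\{v\}}(\sigma)}\cdot\frac{L(-\sigma_v)}{L(\sigma_v)}. \tag{10}
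$$
The first factor is $1+o(1)$ for balanced $\sigma$.

Let $f_J(t,\tau_J)$ be the average of $f(t,\tau)$ over the coordinates outside $J$. Define
$$
B(t)=\prod_if_{J_i}(t,\sigma_{X_{i,J_i}}),\qquad W_t=\frac{L(t)}{B(t)}.
$$
Thus $B$ is the likelihood of the pinned labels alone. Let $\zeta$ denote the labels of $v$ and of the pinned nodes. We claim that, uniformly in the conditioning,
$$
\Pr\big(W_{+1}\notin[\tfrac12,2]\text{ or }W_{-1}\notin[\tfrac12,2]\ \big|\ T,F_v,v\text{ regular},Y_T,Z,\zeta\big)=o(1). \tag{11}
$$

First work under $\pi=\pi_{T,F_v}(\cdot\mid\zeta)$. Expand $\mathbb E_\pi W_t$ and $\mathbb E_\pi W_t^2$ using independent arrays $X,X'\sim\mu$. Each term involves only the labels of $v$ and of at most $2m$ nodes of $C_v$, and each term is nonnegative. By Lemma 3, we may treat the unpinned labels as independent and uniform at the cost of a factor $1+o(1)$.

Each row contributes a factor $f/f_{J_i}$. This factor has mean one over the row's unpinned labels and is at most $K=2a/b$. Hence $\mathbb E_\pi W_t=1+o(1)$.

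For the second moment, let $O$ be the set of unpinned nodes common to $X$ and $X'$. Bound by $K$ the factor of each row of $X'$ that meets $O$. The remaining rows of $X$ and $X'$ have disjoint sets of unpinned nodes, so the product of their factors has mean one. By Lemma 4(b), a given set of $\ell$ nodes lies among the unpinned entries of $X$ with probability at most $(mn^{-\eta})^\ell$. Expanding $K^{|O|}=\sum_{O'\subseteq O}(K-1)^{|O'|}$ gives
$$
\mathbb E_\pi W_t^2\le(1+o(1))\,\mathbb EK^{|O|}\le(1+o(1))\big(1+Kmn^{-\eta}\big)^m=1+o(1).
$$
So $W_{\pm1}\to1$ in $L^2(\pi)$. By (8), the true conditional law in (11) has density $W_{\sigma_v}/\mathbb E_\pi W_{\sigma_v}$ with respect to $\pi$. The Cauchy–Schwarz inequality now proves (11).

### B.5 Many nodes are ambiguous

Put $\ell_n=(\log n)^{2/3}$. For a good node $v$, let $A_v$ be the event $|\log(B(+1)/B(-1))|\le\ell_n$. Let $\varphi_v$ be its probability under the following *reference law*: $\sigma_v$ is uniform, and given $\sigma_v$, the label rows are independent with density $f(\sigma_v,\cdot)$ relative to the uniform law.

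If $|J|=s-1\ge1$, the functions $f_J(+1,\cdot)$ and $f_J(-1,\cdot)$ differ only on the two constant patterns. There, up to $o(1)$, they take the values $a_s/(2^{h-s}\Delta)$ and $b_s/(2^{h-s}\Delta)$. Consequently,
$$
2^{-|J|}\sum_{\tau}\sqrt{f_J(+1,\tau)f_J(-1,\tau)}=\beta_{s}+o(1).
$$
This also holds for $J=\emptyset$ and $s=1$.

Consider the law of the pinned labels proportional to $\sqrt{B(+1)B(-1)}$. Under it, $\log(B(+1)/B(-1))$ is a sum of $d$ independent, bounded, symmetric variables. So $A_v$ has probability $1-o(1)$ under this law, by Chebyshev's inequality. On $A_v$, we have $B(\sigma_v)\ge e^{-\ell_n/2}\sqrt{B(+1)B(-1)}$. Therefore
$$
\varphi_v\ge n^{-o(1)}\prod_i\beta_{|J_i|+1}\ge\varphi_*:=n^{-o(1)}\beta_j^{d}\,\beta_h^{\sqrt\eta\,d}.
$$
By (4) and (5), $M\varphi_*\ge n^{\nu-o(1)}$.

Condition on $T$, $H_T$, $Y_T$ and the orderings of all arrays. This determines the good nodes, their pinned positions and the numbers $\varphi_v$. The conditional law of $\sigma$ is $\pi_{T,H_T}$.

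Let $v\ne v'$ be good. The sets $N(v)$ and $N(v')$ are disjoint, since a common node would be joined to $v'$ in $F_v$. Moreover, $v$, $v'$ and all their neighbors lie in distinct small components of $F=H_T\setminus(H_v\cup H_{v'})$. Apply Lemma 3 to $\pi_{T,F}$, and then multiply by the weights of $H_v$ and $H_{v'}$. The labels around $v$ and $v'$ are thus within a factor $1+o(1)$ of two independent copies of the reference law.

It follows that
$$
\Sigma=\sum_{v\text{ good}}\frac{\mathbf 1_{A_v}}{\varphi_v}
$$
has conditional mean $(1+o(1))G$ and conditional variance at most $o(G^2)+2G/\varphi_*$. When $G\ge M/2$, Chebyshev's inequality gives $\Sigma\ge M/3$ with probability $1-o(1)$.

Goodness, $\varphi_v$ and $A_v$ are all determined by the conditioning in (11). The terms of $\Sigma$ for which some $W_t\notin[\frac12,2]$ therefore have total expectation $o(\mathbb E\Sigma)=o(M)$. By (9), with probability at least $1-3h\sqrt\eta/\gamma-o(1)$, at least $M\varphi_*/4$ good nodes satisfy both $A_v$ and $W_{\pm1}\in[\frac12,2]$.

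For balanced $\sigma$, each of these nodes has $\rho_v\ge e^{-\ell_n}/5$ by (10). Hence $\sum_{v\in U}\rho_v\ge n^{\nu/2}$ for large $n$. Lemma 2 gives
$$
\limsup_{n\to\infty}\Pr(\hat\sigma=\pm\sigma)\le3h\sqrt\eta/\gamma.
$$
Since $\gamma$ does not depend on $\eta$, letting $\eta\to0$ finishes the proof. ∎

## Appendix C: Proof of Theorem 3

Part 1 follows from Theorem 2 with $j=1$, and from Theorem 1 with the split $(2,1,\dots,1)$. Part 2 follows from Theorem 2 and the split $(j,\dots,j)$, for which $\Phi=D_j$. Part 3 follows from the split $(h)$, and from Theorem 2 with indices $h$ and $h-1$. The region in Part 3 is nonempty because every $D_s$ is homogeneous of degree one in $(a,b)$.

For Part 4, use $\lfloor h/j\rfloor$ pieces of size $j$, with singletons for the remainder. It suffices to find $(a,b)$ satisfying the open condition
$$
D_{j-1}<1<\frac jh\Big\lfloor\frac hj\Big\rfloor D_j.
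$$
This is immediate for $j=2$. For $j\ge3$, the coefficient of $D_j$ exceeds $\frac12$, and (1) gives $D_j/D_{j-1}\to2$ as $a/b\downarrow1$. Choose $a/b$ close to one and then rescale $(a,b)$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 2.** For each $v\in U$, let $\mathcal G_v$ be a discrete random variable that determines $(\sigma_{-v},Y)$. Let $\rho_v$ be the ratio $\Pr(\sigma_v=-t\mid\mathcal G_v)/\Pr(\sigma_v=t\mid\mathcal G_v)$, evaluated at $t=\sigma_v$. Then every estimator $\hat\sigma(Y)$ and every $K>0$ satisfy
$$
\Pr(\hat\sigma=\pm\sigma)\le\Pr\Big(\sum_v\rho_v<K\Big)+\frac2K.
$$

*Proof.* Conditioning on $\mathcal G_v$ gives $\mathbb E[\rho_v\mathbf 1\{\hat\sigma=\sigma\}]\le\Pr(\hat\sigma=\sigma^v)$. The events $\{\hat\sigma=\sigma^v\}$ are disjoint, so $\mathbb E[\mathbf 1\{\hat\sigma=\sigma\}\sum_v\rho_v]\le1$. The same holds for $-\hat\sigma$. Apply Markov's inequality. ∎

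**Lemma 3.** Fix $\eta\in(0,1)$, and let $|T|,|F|\le n^{1-\eta}\log^4n$. Suppose that $k\le\log^2n$ nodes lie in distinct components of $F$, each with at most $\log^2n$ nodes. Under the law $\pi_{T,F}$ of (7), every labeling of these $k$ nodes has probability $(1+o(1))2^{-k}$, uniformly.

*Proof.* The weight in (7) varies with $\sigma$ by a factor of at most $\exp(O(n^{1-\eta}\log^5n))$. By Hoeffding's inequality, the event $|\sum_u\sigma_u|>n^{1-\eta/4}$ therefore has $\pi_{T,F}$-probability at most $\iota=\exp(-n^{1-\eta/2}/4)$.

Take two labelings $\tau,\tau'$ of the $k$ nodes. Reverse all labels in each component where $\tau$ and $\tau'$ differ. This is a bijection between the two events. It preserves $\prod_{w\in F}\kappa_\sigma(w)$ and changes at most $\log^4n$ labels.

Outside the event above, each single change alters the number of in-cluster $h$-sets meeting $T$ by $O(n^{h-1-\eta/4})$. For a node in $T$, this follows from the near equality of the community sizes. For a node outside $T$, at most $|T|n^{h-2}$ sets are involved. Thus $\log\Xi_T$ changes by $O(n^{-\eta/4}\log^5n)=o(1)$ in all.

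We obtain $\pi_{T,F}(\tau)\le(1+o(1))\pi_{T,F}(\tau')+\iota$ for all $\tau,\tau'$. Since $2^k\iota=o(1)$, the claim follows. ∎

**Lemma 4.** Let $X$ be a random $d\times(h-1)$ array with finite range, let $m=(h-1)d$, and let $Y$ be discrete. For every $\eta>0$, there are a function $Z$ of $(X,Y)$ and sets $J_i\subseteq[h-1]$ of pinned positions such that:

- **(a)** each $Z_i=(J_i,X_{i,J_i})$ is determined by $(Y,Z)$;
- **(b)** given $(Y,Z)$, any $\ell$ unpinned positions take any prescribed values with probability at most $n^{-\eta\ell}$;
- **(c)** $\sum_i\mathsf H(Z_i\mid Y,X_{-i})\le\eta m\log n+2m+1$.

*Proof.* The partition is that of [21]. Fix $Y$ and partition the support of $X$ greedily. At each stage, condition on the arrays that remain. Choose a largest set $I$ of positions for which some value $z$ has $\Pr(X_I=z)\ge n^{-\eta|I|}$. The empty set always qualifies. Remove the remaining arrays with $X_I=z$ as the next part, and pin $I$ on that part.

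Let $Z$ be the index of the part containing $X$. Then (a) is immediate, and (b) follows from the maximality of $I$.

Each stage removes at least a fraction $n^{-\eta m}$ of the remaining mass, so $\mathbb E[Z\mid Y]\le n^{\eta m}$. A positive integer variable with mean $x$ has entropy at most $1+\log x$. Hence $\mathsf H(Z\mid Y)\le1+\eta m\log n$.

Write $J=(J_1,\dots,J_d)$, and let $\mathsf I$ denote mutual information. The pair $(X_{<i},J)$ determines $Z_{<i}$, and $(X_i,J_i)$ determines $Z_i$. Therefore
$$
\begin{aligned}
\mathsf H(Z_i\mid Y,X_{-i})&\le \mathsf H(Z_i\mid Y,X_{<i},J)+\mathsf I(Z_i;J\mid Y,X_{<i})\\
&\le \mathsf H(Z_i\mid Y,Z_{<i})+\mathsf I(X_i;J\mid Y,X_{<i})+\mathsf H(J_i).
\end{aligned}
$$
By the chain rule, the three terms sum over $i$ to at most $\mathsf H(Z\mid Y)$, $m\log2$ and $m\log2$, respectively. This proves (c). ∎

**Lemma 5.** Let $j<h$, and assume (a) or (b) of Theorem 2. There is $\gamma\in(0,1)$, depending only on $c$ and $j$, with the following property.

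Fix a node $v$, a set $C$ of $N\ge n^{1-\gamma}$ other nodes, and a hypergraph $F$ in which no hyperedge contains both $v$ and a node of $C$. Let $x$ be a uniform $(h-1)$-tuple of distinct nodes of $C$. Let $Y$ be the reports on $F$ with the hyperedge $\{v\}\cup x$ added. Then, for every $S\subseteq[h-1]$ of size $j$ and every list $\mathcal L(Y)$ of at most $n^\gamma$ tuples,
$$
\Pr(x_S\in\mathcal L(Y))=o(1),
$$
uniformly in all these choices.

*Proof.* Put $j'=j-(j+1)\gamma$. Let $Q=\bigotimes_uQ_u$ be the law of the reports on $F$. If $Y\sim Q$ is independent of $x$, then
$$
\Pr(x_S\in\mathcal L(Y))\le \frac{n^\gamma}{(N-h)^j}=O(n^{-j'}). \tag{12}
$$

In case (b), choose $\gamma$ so that $c<j'$. Privacy bounds the required probability by $O(n^{c-j'})+\delta=o(1)$.

In case (a), we must pay only for the reports of $v$ and $x_S$, although all $h$ members react to the added hyperedge. Choose $\gamma$ and an integer $k\ge2$ such that
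$$
c<1-\gamma,\qquad c(j+1)<j'(1-1/k). \tag{13}
$$
This is possible because $c<j/(j+1)$.

For $u\in\{v\}\cup x$, let $P_u^x$ be the law of $Y_u$ with the hyperedge added. On the support of $Q_u$, put $g_u^x=\min(P_u^x/Q_u,\,n^c)$. Then $\mathbb E_Qg_u^x\le1$. By privacy, replacing $P_u^x$ with $g_u^xQ_u$ loses mass at most $\delta$. Bounding the factors of $v$ and of the nodes in $x_S$ by $n^c$ gives
$$
\Pr(x_S\in\mathcal L(Y))\le h\delta+n^{c(j+1)}\,\mathbb E_{x_S}\mathbb E_Q\big[\mathbf 1\{x_S\in\mathcal L(Y)\}\,\Gamma\big], \tag{14}
$$
where
$$
\Gamma=\mathbb E_{x_{S^c}\mid x_S}\prod_{u\in x_{S^c}}g_u^x(Y_u).
$$

Fix $x_S$, and expand $\Gamma^k$ using $k$ independent copies of $x_{S^c}$. The reports are independent under $Q$. A node that occurs in $\ell$ copies contributes an expectation of at most $n^{c(\ell-1)}$.

Expose the entries of the copies one at a time. Each repeats an earlier node with conditional probability at most $kh/(N-h)$. Hence
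$$
\mathbb E_Q\Gamma^k\le\Big(1+\frac{kh\,n^c}{N-h}\Big)^{kh}=1+o(1).
$$
By Hölder's inequality and (12), the right side of (14) is at most $h\delta+O\big(n^{c(j+1)-j'(1-1/k)}\big)$. This is $o(1)$ by (13). ∎
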